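# Imbalanced Spectra, Limited Heads: The Exact Price of Closing the Class Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

On balanced datasets, classes whose features have larger covariance eigenvalues tend to be classified worse. Kaushik et al. (2024) named this *spectral imbalance*, analyzed it for a binary linear classifier, and left open how far re-training or post-processing can remove it. We determine what any method acting on fixed features can achieve in a mixture of $K\to\infty$ Gaussian classes in $\mathbb R^p$ with class-specific spectra and independent random orientations. For linear classifiers, each class has an explicit error floor, whose threshold depends on the spectrum only through its trace. One classifier attains all floors at once, and none improves on them for a positive fraction of the classes. For arbitrary nonlinear classifiers, we find the memory needed to close the gap, including its leading constant. Each class has a price, of order up to $p\log K$ nats, that is set by an explicit functional of its whole spectrum. A set of classes can be recognized almost perfectly if its total price fits in memory. If it does not fit, some of its classes have vanishing accuracy. Both results follow from a sharp large deviation theorem for the mass that a randomly rotated Gaussian gives to an arbitrary small set.

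## 1 Introduction

A classifier trained on equally many examples of each class can still be far more accurate on some classes than on others (Balestriero et al., 2022). Kaushik et al. (2024) linked these gaps to the eigenvalues of the class covariances. Across eleven pretrained encoders, they found that the *offset* of a power law fitted to a class's spectrum predicts its accuracy, whereas the exponent does not. They also computed the per-class errors of regularized empirical risk minimization for two Gaussian classes, and proposed re-training and post-hoc manipulation of features as possible remedies.

An analysis of one training rule cannot say whether such remedies can work. A hard class might be rescued by another loss, by class-dependent margins, or by a nonlinear layer placed on the features. Deciding this requires lower bounds that hold for every classification head.

In this work, we prove such bounds together with matching constructions. We study many Gaussian classes whose spectra are prescribed and whose orientations are independent and uniform. In this model no class is favored by its position relative to the others.

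First, we find the best per-class errors attainable by linear heads. There is asymptotically no trade-off between large groups of classes, so a linear head can equalize errors only by making the easy classes worse.

Next, we allow arbitrary heads and measure their size in nats. The gap can then be closed, and we compute the size that this takes.

Our contributions are the following.

- In Section 3, we determine the optimal per-class errors over **all linear heads** (Theorem 1).
- We then determine which sets of classes can be recognized by **any head of a given size** (Theorem 2). This is our main result. It rests on a sharp large deviation theorem on the orthogonal group (Theorem 3).
- In Section 4, we show that the power-law offset is the statistic that enters Theorem 1. We also give an efficient nonlinear head that closes the gap from $O(\log K)$ examples per class.

## 2 Why the size of the head?

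We begin with an informal calculation. Let class $k$ be $\mathcal N(\mu_k,\Sigma_k)$, with mean eigenvalue $\tau_k$, and give class $j$ the score $\langle\mu_j,x\rangle/\|\mu_j\|$. For a sample from class $k$, the correct score is centered at $\|\mu_k\|$. Each wrong score is a projection on an unrelated direction, so it has variance about $\tau_k$, and the largest wrong score is near $\sqrt{2\tau_k\log K}$. The class is therefore recognized when
$$\frac{\|\mu_k\|^2}{2\tau_k}>\log K .$$
The left side is the evidence, in nats, that the mean supplies. The right side is the evidence needed to single out one of $K$ classes.

The covariance can supply what is missing. In a direction where the class has variance $\lambda\tau_k$, a sample gives on average
$$h(\lambda):=\tfrac12(\lambda-1-\log\lambda)$$
nats of evidence against an isotropic background. To use the direction, however, the head must store it. Such directions occupy a fraction about $e^{-pI(\lambda)}$ of the sphere, for a rate $I$ that depends on the spectrum, so naming one costs $pI(\lambda)$ nats.

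This suggests that memory can be exchanged for evidence at the rate $\frac1p\sup_\lambda h(\lambda)/I(\lambda)$. We will show that no decision rule obtains a better rate, and that a linear head holds too little information to gain from the exchange.

## 3 An exact characterization of attainable class errors

### 3.1 Problem formulation

Fix nonzero vectors $\theta_1,\dots,\theta_K\in\mathbb R^p$ and positive diagonal matrices $\Lambda_1,\dots,\Lambda_K$. Let $O_1,\dots,O_K$ be independent and Haar distributed on $SO(p)$. Class $k$ has law
$$P_k=\mathcal N(\mu_k,\Sigma_k),\qquad \mu_k=O_k\theta_k,\qquad \Sigma_k=O_k\Lambda_kO_k^\top .$$
Its signal strength, mean eigenvalue and variance along the signal are
$$\rho_k=\|\theta_k\|,\qquad \tau_k=\frac{\operatorname{tr}\Lambda_k}{p},\qquad \sigma_k^2=\frac{\mu_k^\top\Sigma_k\mu_k}{\rho_k^2}.$$

A *head* is a Borel map $g:\mathbb R^p\to[K]$. Its probability of error on class $k$ is $\mathrm{POE}(g\mid k)=P_k\{g\ne k\}$. A head is *linear* if $g(x)=\arg\max_j\,(\langle w_j,x\rangle+b_j)$, with ties going to the smallest index. The weights and biases are unrestricted real numbers.

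A *family* $\mathcal G$ is a finite set of heads that does not depend on the rotations. Its *size* is $\log|\mathcal G|$. For example, any architecture whose parameters occupy $b$ bits is a family of size at most $b\log2$. The head may be selected with full knowledge of $P_1,\dots,P_K$. Our lower bounds therefore apply to every training method and every sample size.

**Notation.** Limits are taken as $p\to\infty$, and all quantities may depend on $p$. We write $Q$ for the standard Gaussian tail function, $D(\cdot\|\cdot)$ for relative entropy, and $\Gamma_\tau=\mathcal N(0,\tau I_p)$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms.

### 3.2 Main results

**Assumption 1.** We have $K\to\infty$ and $\log K=o(\sqrt p)$. For a constant $\kappa$, every $\Lambda_k$ has its eigenvalues in $[1/\kappa,\kappa]$, and $\rho_k^2\le\kappa\log K$.

This includes $K\asymp p$ and allows all $K$ spectra to differ.

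**Theorem 1 (linear heads).** *Under Assumption 1, define*
$$e_k=Q\!\left(\frac{\rho_k-\sqrt{2\tau_k\log K}}{\sigma_k}\right).$$
*For every $\varepsilon>0$, the following hold with probability tending to one.*

*(a) Every linear head $g$ has $\mathrm{POE}(g\mid k)\ge e_k-\varepsilon$ for all but at most $\varepsilon K$ classes.*

*(b) The head $g(x)=\arg\max_j\langle\mu_j,x\rangle/\rho_j$ has $\mathrm{POE}(g\mid k)\le e_k+\varepsilon$ for all $k$.*

Some exceptions in (a) are unavoidable, since a constant head is perfect on one class.

For nonlinear heads the whole spectrum matters. A *shape* is a probability measure $\nu$ with mean $1$, variance $v>0$, and compact support in $(0,\infty)$. Let $x_-<1<x_+$ be the endpoints of its support. A sequence of $p\times p$ matrices with trace $p$ *has shape* $\nu$ if its empirical spectral distribution converges weakly to $\nu$ and its extreme eigenvalues converge to $x_\pm$. Define
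$$I_\nu(\lambda)=\sup_t\frac12\int\log\big(1-t(x-\lambda)\big)\,d\nu(x),\qquad 
\gamma(\nu)=\sup_{\lambda\in(x_-,x_+)\setminus\{1\}}\frac{h(\lambda)}{I_\nu(\lambda)}. \tag{1}$$
The first supremum is over *admissible* $t$, meaning that $1-t(x-\lambda)>0$ on $[x_-,x_+]$.

The function of $t$ in (1) is concave, vanishes at $0$, and has slope $(\lambda-1)/2$ there. Hence $I_\nu$ is bounded below by a positive constant away from $\lambda=1$. As $\lambda\to1$, Taylor expansion gives $I_\nu(\lambda)\sim(\lambda-1)^2/(4v)$ and $h(\lambda)\sim(\lambda-1)^2/4$. It follows that $v\le\gamma(\nu)<\infty$. Note also that $I_\nu(x_\pm)=\infty$.

**Assumption 2.** The matrices $\Lambda_k/\tau_k$ are taken from a fixed finite list of sequences, each of which has a shape. We write $\nu_k$ for the shape of class $k$.

The scales $\tau_k$ and the signals $\theta_k$ remain arbitrary. A nonlinear head can estimate $\tau_k$ from $\|x\|^2$ to within about $p^{-1/2}$, so the effective number of competitors of class $k$ is
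$$K_k=\big|\{j:\lfloor\sqrt p\,\tau_j\rfloor=\lfloor\sqrt p\,\tau_k\rfloor\}\big|.$$
We define the **price** of class $k$ as
$$B_k=\frac{p}{\gamma(\nu_k)}\left(\log K_k-\frac{\rho_k^2}{2\tau_k}\right)_+ . \tag{2}$$

**Theorem 2 (arbitrary heads).** *Under Assumptions 1 and 2, fix $\varepsilon\in(0,1)$.*

*(a) For any family $\mathcal G$, with probability tending to one, every $g\in\mathcal G$ satisfies*
$$\sum_{k:\ \mathrm{POE}(g\mid k)\le1-\varepsilon}B_k\ \le\ \log|\mathcal G|+\varepsilon Kp\log K .$$

*(b) For any $\mathcal A\subseteq[K]$ there is a family $\mathcal G$ with*
$$\log|\mathcal G|\ \le\ \sum_{k\in\mathcal A}B_k+\varepsilon Kp\log K$$
*for large $p$, such that with probability tending to one some $g\in\mathcal G$ has $\mathrm{POE}(g\mid k)\le\varepsilon$ for all $k\in\mathcal A$.*

Thus the size needed to recognize every class is $\sum_kB_k+o(Kp\log K)$. It is the same whether we ask for $1\%$ or $99\%$ accuracy on each class.

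Both lower bounds come from the following statement about one class and one decision region.

**Theorem 3 (small sets and rotated Gaussians).** *Let $\Lambda$ have trace $p$ and eigenvalues in $[1/\kappa,\kappa]$, let $O$ be Haar distributed on $SO(p)$, and fix $\varepsilon\in(0,1)$. Define*
$$\Psi(L)=\sup_{S:\ \Gamma_1(S)\le e^{-L}}\ \mathbb P\big\{\mathcal N(0,O\Lambda O^\top)(S)\ge\varepsilon\big\},$$
*where $S$ ranges over all Borel subsets of $\mathbb R^p$.*

*(a) There is $c=c(\kappa)>0$ such that $\Psi(L)\le e^{-cpL}$ whenever $p$ and $L$ exceed a constant depending only on $\kappa$ and $\varepsilon$.*

*(b) If $\Lambda$ has shape $\nu$, $L\to\infty$ and $L=o(p)$, then*
$$\Psi(L)=\exp\left(-(1+o(1))\frac{pL}{\gamma(\nu)}\right).$$

**A note on the proof technique.** The difficulty in Theorem 3 is that $S$ is arbitrary. We condition $O$ on the event in question, which turns the class into a mixture of Gaussians. Revealing a few auxiliary samples makes this mixture close to a single Gaussian, at a negligible cost in entropy. It remains to bound how far a given amount of entropy can move the *average* covariance, and this produces $\gamma(\nu)$. For Theorem 1 we also show that every linear head, however its weights are scaled, can be described by $O(Kp\log\log K)$ nats with a vanishing change in its class errors. Full proofs are in Appendix A.

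### 3.3 Insights on mitigating spectral imbalance

**(A) Impact of eigenvalue scaling.** With many classes, a vanishing imbalance produces a constant gap. Let $\sigma_k^2=\tau_k$ and $\rho_k=\sqrt{2\log K}+t$. Give half of the classes $\tau_k=1$ and the rest $\tau_k=1+s/\sqrt{\log K}$. The two floors converge to $Q(t)$ and $Q(t-s/\sqrt2)$.

Reweighting, resampling, class-dependent margins and logit adjustment all return linear heads, so none of them lowers the second floor. In general, suppose that more than $\varepsilon K$ classes have $e_k\ge e$. By Theorem 1(a), a linear head whose class errors differ by at most $\varepsilon$ has error at least $e-2\varepsilon$ on every class.

**(B) Impact of spectral shape.** For given $\tau_k$ and $\sigma_k$, the shape does not affect the linear floor, but it sets the price of going below it. Consider the spectrum of Kaushik et al. (2024) with eigenvalues $0.5$ and $2$ in equal proportion. Here $v=0.36$ and
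$$I_\nu(\lambda)=-\tfrac14\log\big(1-(\lambda-1)^2/0.36\big).$$
Numerically, $\gamma(\nu)\approx0.395$, attained near $\lambda=0.74$. An optimal head for this spectrum therefore stores directions of moderately *low* variance.

The effective rank $R_0=(\operatorname{tr}\Lambda)^2/\operatorname{tr}\Lambda^2$ of Bartlett et al. (2020) determines $v=\lim p/R_0-1$. The example shows that this only bounds $\gamma(\nu)$ from below.

**(C) Impact of the budget.** A shortage of memory cannot be shared among the classes. Let all classes have the same spectrum and $\rho_k^2/(2\tau_k)=\alpha\log K$ with $\alpha<1$. Allow a size equal to a fraction $\beta\in(0,1)$ of the total price. By Theorem 2, the best average accuracy tends to $\beta$, and every head has vanishing accuracy on at least a fraction $1-\beta-o(1)$ of the classes. A limited head can thus force a class gap even when both the samples and the spectra are balanced.

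## 4 Consequences for pretrained features

### 4.1 Why the offset predicts accuracy

Pretrained features are strongly anisotropic. We model shared anisotropy by observing $Tx$ in place of $x$, for a fixed invertible matrix $T$. Composition with $T^{-1}$ preserves linearity and size, so the floors and prices are unchanged.

**Proposition 4.** *Under Assumption 1, suppose that $TT^\top$ has eigenvalues $i^{-b}$, $i\le p$, for a fixed $b>0$. Let $i_0=o(p)$. With probability tending to one, the $i$-th largest eigenvalue of $T\Sigma_kT^\top$ is*
$$(1+o(1))\,\tau_k\,i^{-b},\qquad\text{uniformly in }k\le K\text{ and }i\le i_0 .$$

The observed spectra are therefore power laws with offsets $a_k=\tau_k$. If $\rho_k=\rho$ and $\sigma_k^2=\tau_k$, the optimal linear error is
$$e_k=Q\big(\rho/\sqrt{a_k}-\sqrt{2\log K}\big).$$
This increases with the offset and does not depend on the exponent, in agreement with the correlations reported by Kaushik et al. (2024).

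### 4.2 Closing the gap from a few examples

The heads in Theorem 2(b) are found by exhaustive search. The classical nearest-subspace rule (Oja, 1983) closes the gap efficiently, using $O(Kp\log K)$ real parameters.

**Proposition 5.** *Under Assumptions 1 and 2, let $v_0$ be the smallest variance among the shapes. Draw $m=\lceil2\log K/h(1+v_0/2)\rceil$ samples from each class, and let $\Pi_k$ be the orthogonal projection onto the span of those from class $k$. Then $g(x)=\arg\max_k\|\Pi_kx\|$ satisfies $\max_k\mathrm{POE}(g\mid k)\to0$ in probability.*

## 5 Related work

**Class bias on balanced data.** Our starting point is Kaushik et al. (2024). Ma et al. (2023) relate class accuracy to feature volume, and LaBonte et al. (2024) observe spectral imbalance between groups. Zhu et al. (2026) derive class-dependent margins from an upper bound that involves feature variability. We complement these works with lower bounds for every head.

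**Sharp analyses of multiclass classification.** Thrampoulidis et al. (2020) and Loureiro et al. (2021) compute the errors of particular estimators for a fixed number of classes. Wu and Sahai (2023) treat minimum-norm interpolation with a growing number of classes. Anderson and Bahadur (1962) describe the best linear rules for two Gaussians with different covariances. Theorem 1(b) is a standard random coding calculation, in the spirit of Lapidoth's (1996) result that nearest-neighbor decoding responds only to the noise power. The new part of Theorem 1 is the converse.

**Memory and recognition.** Westover and O'Sullivan (2008) and Tuncel (2009) study the trade-off between storage and the number of recognizable objects, for memoryless sources and channels. Nokleby et al. (2013) study how many Gaussian subspace classes can be distinguished without a memory constraint. Brown et al. (2021) and Feldman et al. (2025) prove memorization lower bounds through strong data processing inequalities. In our problem the unknown is a rotation, so the product structure behind these results is absent. Combining concentration with a union bound over a model class to bound its size follows Bubeck and Sellke (2021).

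**Random rotations and related tools.** The closest result to Theorem 3 that we know is due to Klartag and Regev (2011). They show that a random half-dimensional subspace samples any subset of the sphere of measure at least $e^{-cp^{1/3}}$ accurately, except with probability $Ce^{-cp^{1/3}}$. Theorem 3 concerns much larger deviations and gives their exact exponent for general spectra.

The function $I_\nu$ comes from the theory of rank-one spherical integrals (Guionnet and Maïda, 2005), which Husson and Ko (2022) extend to sublinear rank. We must also handle weak perturbations of full rank. Revealing samples to reduce dependence is the pinning method (Montanari, 2008; Raghavendra and Tan, 2012; see also Eldan, 2020). Lemma 8 adapts a score identity of Nourdin et al. (2014), and Lemma 11 is inspired by metric compression (Indyk and Wagner, 2017).

## 6 Discussion

In the model studied here, the class gap of a linear head cannot be repaired by changing how the head is trained. It can be repaired by a larger head, and (2) gives the required size.

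The results have three main limitations. Independent orientations exclude clusters of similar classes, which are a separate source of errors in real data. The spectra must be well conditioned after a common linear transformation. Finally, our error terms vanish only at logarithmic rates in $K$, and we have not tested the predictions on real encoders. We also take the features as given, so the question of how feature learning creates spectral imbalance remains open.

## Appendix A. Proofs

**Proof outline and remarks.** Section A.1 bounds the average covariance in terms of entropy, and Section A.2 proves Theorem 3. Sections A.3 and A.4 deduce Theorems 2 and 1. Section A.5 proves the two propositions.

The constants $C,c>0$ may change from line to line. They depend only on $\kappa$ and, when shapes are assumed, on the shapes. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on fixed tolerances, and are uniform in $k$. We write $H$ for Haar measure. We use the following known facts.

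- **(F1)** For $n\ge3$, Haar measure on $SO(n)$ with the Frobenius distance satisfies $W_2(P,H)^2\le CD(P\|H)/n$ for every law $P$, where $W_2$ is the Wasserstein distance. Also, $H\{f>\mathbb Ef+t\}\le e^{-cnt^2}$ for $1$-Lipschitz $f$ (Meckes, 2019, Ch. 5; Otto and Villani, 2000).
- **(F2)** A smooth density $q$ satisfies $D(q\|\mathcal N(0,A))\le\frac12\mathbb E_q\|A^{-1/2}(A\nabla\log q(x)+x)\|^2$ (Gross, 1975).
- **(F3)** If $Y_1,\dots,Y_K$ are jointly Gaussian with standard deviations at least $\sigma$, then $\min_jY_j$ lies in any given interval of length $\Delta$ with probability at most $\Delta(\sqrt{2\log K}+2)/\sigma$ (Nazarov's inequality; Chernozhukov et al., 2017).
- **(F4)** Every metric on $K$ points has a spanning graph with $O(K)$ edges whose shortest-path distances exceed the original ones by a factor $O(\log K)$ (Althöfer et al., 1993).

We also use the Donsker–Varadhan inequality $D(P\|H)\ge\mathbb E_P\phi-\log\mathbb E_He^\phi$. Finally, the Chernoff bound gives $\mathbb P\{\chi_m^2\ge m\lambda\}\le e^{-mh(\lambda)}$ for $\lambda>1$, and the same bound for the lower tail when $\lambda<1$.

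### A.1 Entropy and the average covariance

**Lemma 6.** *Let $\Lambda'$ be a symmetric $n\times n$ matrix with $n\geq 3$ and $\|\Lambda'\|\le\kappa$, whose eigenvalues have mean $\tau'$ and variance $v'$. Put $M=O\Lambda'O^\top-\tau'I$ with $O$ Haar. For diagonal $A$ with $\|A\|\le1$,*
$$\log\mathbb E\,e^{\frac n2\operatorname{tr}(AM)}\le\frac n4\big(v'+C\|A\|+C/n\big)\|A\|_F^2 .$$

*Proof.* The matrices $E=(e_ie_j^\top-e_je_i^\top)/\sqrt2$, $i<j$, form an orthonormal basis of the Lie algebra. The derivative of $M$ along $E$ is the commutator $[E,M]$. Since $M$ is symmetric and traceless, $\sum_EE^2=-\frac{n-1}2I$ and $\sum_EEME=\frac12M$. Hence $f=\operatorname{tr}(AM)$ satisfies
$$\Delta f=-nf,\qquad|\nabla f|^2=\|[A,M]\|_F^2 .$$

For $t\in[0,1]$, let $\psi(t)=\log\mathbb Ee^{tnf/2}$, and let $H_t$ have density $e^{tnf/2-\psi(t)}$ with respect to $H$. Integration by parts gives
$$\psi'(t)=\frac{nt}4\,\mathbb E_{H_t}\|[A,M]\|_F^2. \tag{3}$$
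Since $\mathbb Ef=0$, we have $\psi\ge0$. Therefore $D(H_t\|H)=t\psi'(t)-\psi(t)\le Cn\|A\|_F^2$, and (F1) gives $W_2(H_t,H)\le C\|A\|_F$.

By symmetry, $\mathbb E_HM_{ij}^2\le v'/(n-1)$ for $i\ne j$. Thus
$$\mathbb E_H\|[A,M]\|_F^2=\sum_{i\ne j}(A_{ii}-A_{jj})^2\,\mathbb E_HM_{ij}^2\le\frac{2nv'}{n-1}\|A\|_F^2 .$$
The function $O\mapsto\|[A,M]\|_F$ is $C\|A\|$-Lipschitz, so its $L^2$ norms under $H_t$ and $H$ differ by at most $C\|A\|\|A\|_F$. Substitute this in (3) and integrate over $t$. ∎

Until the end of Section A.2, $\Lambda$ is as in Theorem 3 and $\Sigma=O\Lambda O^\top$.

**Lemma 7.** *Let $P$ be a law on $SO(p)$ with $D(P\|H)\le ps$, and let $\bar\lambda_i$ be the eigenvalues of $\bar\Sigma=\mathbb E_P\Sigma$.*

*(a) We have $\|\bar\Sigma-I\|_F^2\le Cs$, and hence $\sum_ih(\bar\lambda_i)\le Cs$.*

*(b) If $\Lambda$ has shape $\nu$ and $s=o(p)$, then $\sum_ih(\bar\lambda_i)\le(\gamma(\nu)+o(1))s$, uniformly in $P$.*

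*Proof.* Multiplying $O$ on the left by a fixed rotation, we may assume that $\bar\Sigma$ is diagonal, with its entries in any order we like. They lie between the extreme eigenvalues of $\Lambda$ and sum to $p$.

For (a), apply the Donsker–Varadhan inequality and Lemma 6 with $A=c(\bar\Sigma-I)$. This gives $s\ge(c/2-Cc^2)\|\bar\Sigma-I\|_F^2$. Take $c$ small.

For (b), write $\gamma=\gamma(\nu)$ and fix a small $\delta>0$. Order the entries so that $|\bar\lambda_i-1|\ge\delta$ exactly for $i\le m$. By (a), $m\le Cs/\delta^2=o(p)$. Let $u_1,\dots,u_p$ be the rows of $O$, so that $\bar\lambda_i=\mathbb E_P\,u_i^\top\Lambda u_i$. The chain rule gives
$$ps\ge D_1+\dots+D_m+D_* .$$
Here $D_i$ is the conditional relative entropy of $u_i$ given the earlier rows, and $D_*$ is that of all remaining rows given the first $m$.

*Strong directions.* Fix $i\le m$ and condition on the earlier rows. Let $\Lambda'$ be the compression of $\Lambda$ to their orthogonal complement, which has dimension $n=p-i+1$. Let $x_j'$ be its eigenvalues. Under $H$, the row $u_i$ is uniform on the unit sphere of this space.

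Let $z$ be a standard Gaussian vector in this space. Jensen's inequality applied to $\|z\|^2$ gives
$$\mathbb E_H\,e^{\frac{tn}2(u_i^\top\Lambda u_i-\bar\lambda_i)}\le\mathbb E\,e^{\frac t2z^\top(\Lambda'-\bar\lambda_iI)z}=\prod_j\big(1-t(x_j'-\bar\lambda_i)\big)^{-1/2},$$
provided that all the factors are positive. Apply the Donsker–Varadhan inequality with a deterministic $t$, and average over the earlier rows. The linear term has mean zero, so
$$D_i\ge\tfrac12\,\mathbb E_P\sum_j\log\big(1-t(x_j'-\bar\lambda_i)\big). \tag{4}$$

Each point $\lambda$ of the compact set $[x_-,x_+]\setminus(1-\delta,1+\delta)$ has an admissible $t$ with
$$\tfrac12\int\log(1-t(x-\lambda))\,d\nu(x)>\frac{h(\lambda)}{\gamma+\delta}.$$
This inequality and admissibility persist, with a margin, in a neighborhood of $\lambda$. Finitely many of these neighborhoods cover $\bar\lambda_1,\dots,\bar\lambda_m$ for large $p$. By Cauchy interlacing, the spectral distribution of $\Lambda'$ tends to $\nu$ uniformly over subspaces of codimension at most $m$, and its support lies within $o(1)$ of $[x_-,x_+]$. Therefore (4) gives, for large $p$,
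$$D_i\ge\frac{p\,h(\bar\lambda_i)}{\gamma+\delta},\qquad i\le m. \tag{5}$$

*Weak directions.* Condition on the first $m$ rows and put $n=p-m$. Under $H$, the remaining diagonal block of $\Sigma$ is a Haar rotation of a compression $\Lambda'$. Interlacing gives $\tau'=1+O(m/p)$ and $v'=v+o(1)$.

Put $b_i=\bar\lambda_i-1$. Since all the $b_i$ sum to zero, $|\sum_{i>m}b_i|\le Cm$. Apply the Donsker–Varadhan inequality and Lemma 6 with $A=\operatorname{diag}(b_i/v)_{i>m}$, and average over the first $m$ rows. For large $p$,
$$D_*\ge\frac n{2v}\sum_{i>m}b_i\big(b_i+1-\mathbb E_P\tau'\big)-\frac{n(v+C\delta)}{4v^2}\sum_{i>m}b_i^2\ \ge\ \frac{(1-C\delta)p}{4v}\sum_{i>m}b_i^2-Cm^2 .$$
For $i>m$ we have $h(\bar\lambda_i)\le(1+C\delta)b_i^2/4$. Also $v\le\gamma$ and $m^2=o(ps)$. Hence
$$D_*\ge\frac{(1-C\delta)p}{\gamma}\sum_{i>m}h(\bar\lambda_i)-o(ps).$$
Add this to (5) and let $\delta\downarrow0$. ∎

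### A.2 Proof of Theorem 3

Put $a=1/(2\kappa)$, so that $\Sigma-aI\succeq aI$.

**Lemma 8.** *Let $O$ have any law, let $\bar\Sigma=\mathbb E\Sigma$, and let $q$ be the mixture $\mathbb E\,\mathcal N(0,\Sigma)$. Given $O$, draw $y\sim\mathcal N(0,\Sigma-aI)$. Then*
$$D\big(q\,\|\,\mathcal N(0,\bar\Sigma)\big)\le\kappa^2\,\mathbb E\big\|\mathbb E[\Sigma\mid y]-\bar\Sigma\big\|_F^2 .$$

*Proof.* Let $z\sim\Gamma_1$ be independent of $(O,y)$. Then $x=y+\sqrt a\,z$ has law $q$, and $\mathbb E[z\mid x,\Sigma]=\sqrt a\,\Sigma^{-1}x$. Consequently,
$$\nabla\log q(x)=-\mathbb E[\Sigma^{-1}x\mid x]=-a^{-1/2}\,\mathbb E[z\mid x],\qquad x=a^{-1/2}\,\mathbb E[\Sigma z\mid x].$$
Combine these identities and condition first on $(y,z)$:
$$\bar\Sigma\nabla\log q(x)+x=a^{-1/2}\,\mathbb E\big[(\mathbb E[\Sigma\mid y]-\bar\Sigma)z\ \big|\ x\big].$$
By Jensen's inequality and the independence of $y$ and $z$, the right side has mean squared norm at most $a^{-1}\mathbb E\|\mathbb E[\Sigma\mid y]-\bar\Sigma\|_F^2$. Now apply (F2) with $\|\bar\Sigma^{-1}\|\le\kappa$. ∎

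*Proof of the upper bounds in Theorem 3.* Let $\Gamma_1(S)\le e^{-L}$ and $F=\{O:\mathcal N(0,\Sigma)(S)\ge\varepsilon\}$. Suppose that $H(F)\ge e^{-ps}$, where $s$ is a constant multiple of $L$ to be chosen below. We will derive a contradiction.

*Step 1: reveal auxiliary samples.* Draw $O$ from $H(\cdot\mid F)$. Given $O$, draw $y_1,\dots,y_J$ independently from $\mathcal N(0,\Sigma-aI)$, where $J=\lceil\sqrt s\,\rceil$. Let $P^{(j)}$ be the posterior law of $O$ given $y_1,\dots,y_j$, and let $\bar\Sigma_j$ be the posterior mean of $\Sigma$.

The determinant of $\Sigma-aI$ does not depend on $O$. As $O$ varies, the likelihood of $y_i$ therefore changes by a factor of at most $e^{\|y_i\|^2/(2a)}$. For all $j\le J$ this gives
$$D(P^{(j)}\|H)\le p(s+Y),\qquad Y=\frac1{2ap}\sum_{i\le J}\|y_i\|^2,\qquad\mathbb EY\le C\sqrt s .$$
The sequence $\bar\Sigma_j$ is a martingale, so Lemma 7(a) gives
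$$\sum_{j=0}^{J-1}\mathbb E\|\bar\Sigma_{j+1}-\bar\Sigma_j\|_F^2\le\mathbb E\|\bar\Sigma_J-I\|_F^2\le Cs .$$
Choose $j$ whose term is at most $C\sqrt s$. By Markov's inequality, some realization of $y_1,\dots,y_j$ satisfies both
$$D(P^{(j)}\|H)\le p(s+C\sqrt s),\qquad\mathbb E\big[\|\bar\Sigma_{j+1}-\bar\Sigma_j\|_F^2\mid y_1,\dots,y_j\big]\le C\sqrt s . \tag{6}$$
Fix this realization.

*Step 2: pass to one Gaussian.* Let $q$ be the mixture of $\mathcal N(0,\Sigma)$ under $P^{(j)}$, and let $G=\mathcal N(0,\bar\Sigma_j)$. Since $P^{(j)}$ is concentrated on $F$, we have $q(S)\ge\varepsilon$. Lemma 8 and (6) give $D(q\|G)\le C\sqrt s$. The data processing inequality gives $q(S)\log(1/G(S))\le D(q\|G)+\log2$. Hence
$$G(S)\ge e^{-C\sqrt s/\varepsilon}. \tag{7}$$

*Step 3: change measure.* Let $\bar\lambda_i$ be the eigenvalues of $\bar\Sigma_j$. Under $G$, the variable $\log(dG/d\Gamma_1)$ is distributed as
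$$\sum_ih(\bar\lambda_i)+\frac12\sum_i(\bar\lambda_i-1)(z_i^2-1),$$
with independent standard Gaussians $z_i$. The coefficients are bounded, and their squares sum to at most $Cs$ by Lemma 7(a).

Fix $\eta\in(0,1]$. By Bernstein's inequality, the second term exceeds $\eta s$ with probability at most $e^{-c\eta^2s}$. For large $s$ this is less than half of the right side of (7). Therefore
$$e^{-L}\ge\Gamma_1(S)\ge\tfrac12\exp\Big(-C\sqrt s/\varepsilon-\sum_ih(\bar\lambda_i)-\eta s\Big),$$
and so $L\le\sum_ih(\bar\lambda_i)+2\eta s$ for large $s$.

With $\eta=1$, Lemma 7(a) and (6) give $L\le C_0s$, where $C_0$ depends only on $\kappa$. This is false for $s=L/(2C_0)$, which proves (a).

In the setting of (b), Lemma 7(b) and (6) give $L\le(\gamma(\nu)+3\eta)s$ for large $p$. This is false for $s=L/(\gamma(\nu)+4\eta)$. Since $\eta$ is arbitrary, the upper bound in (b) follows. ∎

For the lower bound we need to know that useful directions are not too rare.

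**Lemma 9.** *Let $\Lambda$ have shape $\nu$. Fix $\lambda\in(1,x_+)$ and $\zeta\in(0,\lambda-1)$, and let $m=o(p)$. For large $p$, a uniform unit vector $u$ in any subspace of codimension at most $m$ satisfies*
$$\mathbb P\{u^\top\Lambda u\ge\lambda-\zeta\}\ge e^{-p(I_\nu(\lambda)+\zeta)} .$$
*For $\lambda\in(x_-,1)$ and $\zeta\in(0,1-\lambda)$, the same bound holds for the event $u^\top\Lambda u\le\lambda+\zeta$.*

*Proof.* We treat $\lambda>1$. The other case follows by the same argument after the reflection $x\mapsto-x$.

Let $f(x)=\min(x+\zeta,x_+)-\lambda$, and let $x_j'$ be the eigenvalues of the compression of $\Lambda$. Write $u$ as a normalized Gaussian vector. Since $f(x)\le x-\lambda+\zeta$, the probability is at least $\mathbb P\{Z\ge0\}$, where $Z=\frac12\sum_jf(x_j')z_j^2$. By interlacing, for $0\le t<1/(x_+-\lambda)$,
$$\frac1p\log\mathbb Ee^{tZ}\to\Phi(t):=-\frac12\int\log(1-tf)\,d\nu ,$$
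uniformly in the subspace. Since $f(x)\ge x-\lambda$ on the support of $\nu$, we have $\Phi(t)\ge-I_\nu(\lambda)$.

We have $\Phi'(0)<0$. Also $\Phi'\to\infty$ at the right endpoint, because $f=x_+-\lambda$ on a set of positive $\nu$-measure. So we can choose $t>0$ with $0<2t\Phi'(t)<\zeta$. Under the law tilted by $e^{tZ}$, the summands of $Z$ are independent with bounded variances, and $Z/p\to\Phi'(t)$ in probability. Hence
$$\mathbb P\{0\le Z\le2p\Phi'(t)\}\ge\exp\big(p\Phi(t)-2pt\Phi'(t)-o(p)\big),$$
which proves the claim. ∎

In the constructions below we write out the case $\lambda>1$. For $\lambda<1$, replace $\lambda-2\zeta$ by $\lambda+2\zeta$ and $\lambda'+\zeta$ by $\lambda'-\zeta$, and reverse the inequalities on quadratic forms.

*Proof of the lower bound in Theorem 3(b).* Let $\lambda'=\lambda-2\zeta>1$, $m=\lceil L/h(\lambda')\rceil$ and $S=\{x:\sum_{i\le m}x_i^2\ge m\lambda'\}$. Then $\Gamma_1(S)\le e^{-L}$.

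Expose the rows of $O$ one at a time. By Lemma 9, with probability at least $e^{-mp(I_\nu(\lambda)+\zeta)}$ we have $\Sigma_{ii}\ge\lambda'+\zeta$ for all $i\le m$. In that case, under $\mathcal N(0,\Sigma)$, the sum $\sum_{i\le m}x_i^2$ has mean at least $m(\lambda'+\zeta)$ and variance $O(m)$. So $S$ has mass $1-o(1)$. Let $\zeta\downarrow0$ and optimize over $\lambda$. ∎

### A.3 Proof of Theorem 2

From now on, $\ell=\log K$ and $\delta=\ell^{-2}$. Fix an $\ell^{-3}$-net $\mathcal U$ of the unit sphere with $\log|\mathcal U|\le Cp\log\ell$. Let $u_k\in\mathcal U$ be nearest to $\mu_k/\rho_k$, so that $\|\rho_ku_k-\mu_k\|\le\delta$ for large $p$.

Call a Borel set *$\beta$-thin* if it has normalized measure at most $\beta$ on every sphere of positive radius centered at the origin.

**Lemma 10.** *(a) Let $n=o(\sqrt p)$ and let $p$ be large. The projection of a uniform point on the sphere of radius $R$ onto an $n$-dimensional subspace has density at most twice that of $\mathcal N(0,R^2I_n/p)$.*

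*(b) Under Assumption 1, let each $U_k$ be a random $\beta$-thin set independent of $O_k$. Then $\max_kP_k(U_k)\le\beta+o(1)$ with probability tending to one.*

*Proof.* Part (a) is classical (Diaconis and Freedman, 1987). For $R^2=p$, the density ratio at squared norm $r$ is at most $(1-r/p)_+^{(p-n-2)/2}e^{r/2}$. This is maximized at $r=n+2$, where it is at most $e^{(n+2)^2/(2p)}$.

For (b), condition on $U_k$. The mean of $P_k(U_k)$ is the mass of $U_k$ under a rotation-invariant law, so it is at most $\beta$. Two Gaussians with spectra in $[1/\kappa,\kappa]$ have relative entropy at most $C(\|\mu-\mu'\|^2+\|\Sigma-\Sigma'\|_F^2)$. By Pinsker's inequality, $P_k(U_k)$ is therefore $C\sqrt\ell$-Lipschitz in $O_k$. By (F1), it exceeds $\beta+\eta$ with probability at most $e^{-c\eta^2p/\ell}$. This is $o(1/K)$ because $\ell^2=o(p)$. ∎

Write $L_k=\log K_k-\rho_k^2/(2\tau_k)$, and fix a small $\eta>0$. The *bin* of class $k$ is the set of $K_k$ classes with the same value of $\lfloor\sqrt p\,\tau_k\rfloor$.

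*Proof of Theorem 2(a).* Fix $g\in\mathcal G$, with cells $S_k=\{g=k\}$, and put $\tau_k'=\lfloor\sqrt p\,\tau_k\rfloor/\sqrt p$. Call $k$ *regular* if $\Gamma_{\tau_k'}(S_k)\le\ell/K_k$ and $B_k\ge\eta p\ell$. The cells are disjoint, so at most a fraction $1/\ell$ of each bin fails the first condition. Since $B_k\le Cp\ell$, the irregular classes have total price at most $CKp+\eta Kp\ell$.

For regular $k$ we have $c\eta\ell\le L_k\le\ell$. For $u\in\mathcal U$, define
$$S_{k,u}=\big\{\xi:\ \rho_ku+\xi\in S_k,\ \ \langle u,\xi\rangle\le t,\ \ \big|\|\xi\|^2-p\tau_k\big|\le t\sqrt p\big\},$$
where $t$ is a large constant depending on $\kappa$ and $\varepsilon$. Let $F_k$ be the event that $\mathcal N(0,\Sigma_k)(S_{k,u})\ge\varepsilon/2$ for some $u\in\mathcal U$.

Replacing $\mu_k$ by $\rho_ku_k$ changes $P_k$ by $o(1)$ in total variation. By Chebyshev's inequality, the last two constraints remove mass at most $C/t^2$. Hence $P_k(S_k)\ge\varepsilon$ implies $F_k$.

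Put $r=\tau_k/\tau_k'=1+O(p^{-1/2})$. At $\rho_ku+\xi$ with $\xi\in S_{k,u}$, the log-density of $\mathcal N(\rho_ku,\tau_kI)$ with respect to $\Gamma_{\tau_k'}$ is
$$-\frac p2\log r+(r-1)\frac{\|\xi\|^2}{2\tau_k}+\frac{\rho_k^2+2\rho_k\langle u,\xi\rangle}{2\tau_k'}\ \le\ \frac{\rho_k^2}{2\tau_k}+O(\sqrt\ell).$$
Here we used that the first two terms equal $p\,h(r)+O(1)=O(1)$. It follows that
$$\Gamma_{\tau_k}(S_{k,u})\le e^{-L_k+O(\sqrt\ell)}.$$

Rescale by $\sqrt{\tau_k}$ and apply Theorem 3(b). Its error term is uniform in $k$, because it holds along every admissible sequence $L$ and the list of shapes is finite. A union bound over $\mathcal U$ gives
$$\mathbb P(F_k)\le e^{-B_k+o(p\ell)} .$$

The events $F_k$ are independent, so $X=\sum_{k\text{ regular}}B_k\mathbf 1_{F_k}$ satisfies $\mathbb Ee^X\le e^{o(Kp\ell)}$. By Markov's inequality,
$$\mathbb P\{X>\log|\mathcal G|+\eta Kp\ell\}\le|\mathcal G|^{-1}e^{-\eta Kp\ell/2}.$$
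Take a union bound over $g\in\mathcal G$, add the price of the irregular classes, and set $\eta=\varepsilon/3$. ∎

*Proof of Theorem 2(b).* For each shape $\nu$, choose $\lambda$ and then $\zeta>0$ so that $\lambda'=\lambda-2\zeta>1$ and
$$\frac{I_\nu(\lambda)+2\zeta}{h(\lambda')}\le\frac1{\gamma(\nu)}+\eta .$$
For $k\in\mathcal A$, use the parameters of $\nu_k$ and set
$$m_k=\left\lceil\frac{(L_k)_++2\eta\ell}{h(\lambda')}\right\rceil,\qquad N_k=\big\lceil e^{p(I_{\nu_k}(\lambda)+2\zeta)}\big\rceil .$$

*Encoding.* For each $k\in\mathcal A$ and $u\in\mathcal U$, build a tree with root $u$, depth $m_k$, and $N_k$ children at each internal node. The children of a node are independent uniform unit vectors orthogonal to that node and its ancestors.

To encode class $k$, start at the root $u_k$ and repeatedly move to the first child $w$ with $w^\top\Sigma_kw\ge\tau_k(\lambda'+\zeta)$. If there is none, move to the first child and declare a failure. By Lemma 9, each step fails with probability at most $\exp(-e^{p\zeta})$, and there are $O(K\ell)$ steps in total. By Fubini's theorem we can fix the trees so that, with probability $1-o(1)$ over the rotations, no step fails.

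Let $V_k$ have the $m_k$ selected vectors as its columns. Then $(u_k,V_k)$ depends only on $O_k$.

*Decoding.* The head returns the least $k\in\mathcal A$ for which $x$ lies in
$$S_k=\Big\{x:\ \big|\|x\|^2-p\tau_k\big|\le\ell^{1/4}\sqrt p,\ \ \langle u_k,x\rangle\ge\rho_k-\ell^{1/4},\ \ \|V_k^\top x\|^2\ge m_k\tau_k\lambda'\Big\}.$$
It returns $1$ if there is no such $k$. Let $\mathcal G$ consist of the heads given by all choices of roots and paths. For large $p$,
$$\log|\mathcal G|\le\sum_{k\in\mathcal A}\big(\log|\mathcal U|+m_k\log N_k\big)\le\sum_{k\in\mathcal A}B_k+C\eta Kp\ell .$$

*Errors.* Under $P_k$, the first two conditions defining $S_k$ hold with probability $1-o(1)$, by Chebyshev's inequality. If the encoding succeeds, so does the third. Indeed, $\|V_k^\top\mu_k\|\le\delta$, while $\|V_k^\top(x-\mu_k)\|^2$ has mean at least $m_k\tau_k(\lambda'+\zeta)$ and variance $O(m_k)$, with $m_k\to\infty$. Thus $P_k(S_k)=1-o(1)$.

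A sphere that meets $S_k$ has squared radius $(1+o(1))p\tau_k$. By Lemma 10(a) and the Chernoff bounds, the measure of $S_k$ on it is at most
$$\exp\Big(-\frac{\rho_k^2}{2\tau_k}-m_kh(\lambda')+o(\ell)\Big)\le\frac{K^{-\eta}}{K_k}.$$
Each sphere meets the sets $S_j$ of only $O(\ell^{1/4})$ bins. So $U_k=\bigcup_{j\in\mathcal A\setminus\{k\}}S_j$ is $O(\ell^{1/4}K^{-\eta})$-thin, and it is independent of $O_k$. By Lemma 10(b), with probability tending to one, every $k\in\mathcal A$ has
$$\mathrm{POE}(g\mid k)\le P_k(S_k^c)+P_k(U_k)=o(1).$$
Taking $\eta$ small completes the proof. ∎

### A.4 Proof of Theorem 1

Rounding the weights of a linear head directly does not preserve its errors, because different decision boundaries can involve very different scales. The next lemma approximates all the boundaries at once.

**Lemma 11.** *Under Assumption 1, there is a family $\mathcal G_0$ of linear heads with $\log|\mathcal G_0|\le CKp\log\ell$ and the following property. For every linear head $g$ there is $g'\in\mathcal G_0$ with*
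$$\big|\mathcal N(\mu,\Sigma)\{g=k\}-\mathcal N(\mu',r^2\Sigma)\{g'=k\}\big|\le C/\sqrt\ell$$
*for all $k$, whenever $\|\mu\|^2\le\kappa\ell$, $\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I$, $\ \|\mu-\mu'\|\le\delta$ and $|r-1|\le\delta$.*

*Proof.* Write $a_j=(w_j,b_j)\in\mathbb R^{p+1}$. A repeated copy of an earlier $a_j$ never wins, so after lowering the biases of such copies we may assume that the $a_j$ are distinct. The head is determined by its unit normals $n_{ij}=(a_i-a_j)/\|a_i-a_j\|$.

*Step 1: bound the range of scales.* Let $N=\lceil\sqrt{p+1}/\delta\rceil$, and choose integer vectors $q_{ij}$ with $\|Nn_{ij}-q_{ij}\|_\infty\le1$. Consider the linear system
$$\|a_i'-a_j'-t_{ij}q_{ij}\|_\infty\le t_{ij},\qquad t_{ij}\ge1\qquad(i<j),$$
in the unknowns $a_i'$ and $t_{ij}$. It is feasible: take $a'$ to be a large multiple of $a$, and $t_{ij}=\|a_i'-a_j'\|/N$.

The coefficients are integers of size $O(N)$. Cramer's rule, applied to a minimal face of the feasible polyhedron, gives a solution with entries at most $\exp((Kp)^C)$ in absolute value. This solution satisfies
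$$\left\|\frac{a_i'-a_j'}{Nt_{ij}}-n_{ij}\right\|\le2\delta .$$
So its normals are within $4\delta$ of the $n_{ij}$, and its pairwise distances lie in $[1,\exp((Kp)^C)]$.

*Step 2: choose a norm and a net.* Apply (F4) to the points $a_j'$, and round the edge lengths up to powers of two. The resulting shortest-path metric $\mathsf d$ satisfies
$$\|a_i'-a_j'\|\le\mathsf d(i,j)\le R\,\|a_i'-a_j'\|,\qquad R=C\ell .$$
The graph has $O(K)$ edges, each with at most $(Kp)^C$ possible lengths. Hence at most $(Kp)^{CK}$ metrics can arise.

For each such metric, $\|a\|_{\mathsf d}=\max_{i<j}\|a_i-a_j\|/\mathsf d(i,j)$ is a norm on configurations modulo translation. Its unit ball has a $(\delta/R)$-net with at most $(3R/\delta)^{K(p+1)}$ points. Let $\mathcal G_0$ be the union of these nets. It has the stated size.

The configuration $a'$ lies in the unit ball for its own metric. The nearest net point changes each difference $a_i'-a_j'$ by at most $\delta\|a_i'-a_j'\|$. It therefore defines a head $g'$ whose normals $n_{ij}'$ satisfy $\|n_{ij}'-n_{ij}\|\le6\delta$.

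*Step 3: compare the cells.* Let $\xi\sim\mathcal N(0,\Sigma)$. For $j\ne k$, put
$$Y_j=\langle n_{kj},(\mu+\xi,1)\rangle,\qquad Y_j'=\langle n_{kj}',(\mu'+r\xi,1)\rangle .$$
The two probabilities in the lemma are $\mathbb P\{\min_jY_j>0\}$ and $\mathbb P\{\min_jY_j'>0\}$. Each $Y_j-Y_j'$ is Gaussian with mean $O(\delta\sqrt\ell)$ and standard deviation $O(\delta)$. Except with probability $1/K$, all these differences are at most $\Delta=C\delta\sqrt\ell$ in absolute value.

Suppose that the first $p$ coordinates of $n_{kj}$ have norm at most $c_0/\sqrt\ell$, for a small constant $c_0$. Then $|Y_j|\ge1/2$ except with probability $K^{-2}$, and so $Y_j$ and $Y_j'$ have the same sign. Every other $Y_j$ has standard deviation at least $c/\sqrt\ell$. By (F3), the minimum of these remaining variables lies in $[-\Delta,\Delta]$ with probability at most $C\Delta\ell\le C/\sqrt\ell$. Outside these events the two minima have the same sign. ∎

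*Proof of Theorem 1(a).* Fix a small $\eta>0$. Round each $\tau_k$ up to a power $\tau_k'$ of $1+\delta$, and put $\Sigma_k'=(\tau_k'/\tau_k)\Sigma_k$. There are $O(\ell^2)$ possible values of $\tau_k'$.

Fix $g'\in\mathcal G_0$, with cells $S_k$. Call $k$ *regular* if $\Gamma_{\tau_k'}(S_k)\le\ell^3/K$. The cells are disjoint, so only $O(K/\ell)$ classes are irregular. For regular $k$ and $u\in\mathcal U$, put
$$t_k=\sqrt{\tau_k'}\,(\sqrt{2\ell}-\eta),\qquad S_{k,u}=\{\xi:\ \rho_ku+\xi\in S_k,\ \ \rho_k+\langle u,\xi\rangle\le t_k\}.$$
On the half-space $\langle u,x\rangle\le t_k$, the density of $\mathcal N(\rho_ku,\tau_k'I)$ with respect to $\Gamma_{\tau_k'}$ is at most
$$\exp\left(\frac{2\rho_kt_k-\rho_k^2}{2\tau_k'}\right)\le\exp\left(\frac{t_k^2}{2\tau_k'}\right).$$
For large $p$ this gives
$$\Gamma_{\tau_k'}(S_{k,u})\le\frac{\ell^3}K\,e^{(\sqrt{2\ell}-\eta)^2/2}\le e^{-\eta\sqrt\ell}.$$

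Let $F_k$ be the event that $\mathcal N(0,\Sigma_k')(S_{k,u})\ge\eta$ for some $u\in\mathcal U$. Rescale and apply Theorem 3(a), with $\kappa^2$ in place of $\kappa$:
$$\mathbb P(F_k)\le e^{Cp\log\ell-c\eta p\sqrt\ell}\le e^{-c\eta p\sqrt\ell/2}.$$
These events are independent. The probability that at least $\eta K$ of them occur, for some $g'\in\mathcal G_0$, is therefore at most
$$e^{CKp\log\ell}\cdot2^K\cdot e^{-c\eta^2Kp\sqrt\ell/2}\to0 .$$

Work on the complementary event. Take any linear head $g$, and let $g'$ be given by Lemma 11. All but $\eta K+O(K/\ell)$ classes are regular for $g'$ and avoid $F_k$. For each of these,
$$1-\mathrm{POE}(g\mid k)\le\mathcal N(\rho_ku_k,\Sigma_k')(S_k)+o(1)\le\eta+Q\left(\frac{t_k-\rho_k}{\sqrt{u_k^\top\Sigma_k'u_k}}\right)+o(1).$$
We have $u_k^\top\Sigma_k'u_k=(1+o(1))\sigma_k^2$ and $|t_k-\sqrt{2\tau_k\ell}|\le C\eta$. Also $Q((1+o(1))x)-Q(x)\to0$ uniformly in $x$. The right side is thus at most $1-e_k+C\eta+o(1)$. Take $\eta$ small. ∎

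*Proof of Theorem 1(b).* Let
$$U_k=\Big\{x:\ \max_{j\ne k}\langle\mu_j,x\rangle/\rho_j\ge\|x\|\sqrt{2\ell/p}\Big\}.$$
This set is independent of $O_k$. By Lemma 10(a), it is $\beta$-thin with $\beta=2KQ(\sqrt{2\ell})=o(1)$. By Lemma 10(b), $\max_kP_k(U_k)\to0$ in probability.

Under $P_k$, the difference $\|x\|\sqrt{2\ell/p}-\sqrt{2\tau_k\ell}$ tends to zero in probability, uniformly in $k$. The correct score has law $\mathcal N(\rho_k,\sigma_k^2)$. It therefore exceeds $\|x\|\sqrt{2\ell/p}$ with probability $1-e_k-o(1)$. When it does so and $x\notin U_k$, the head is correct. ∎

### A.5 Proofs for Section 4

*Proof of Proposition 4.* Choose $n$ with $n/i_0\to\infty$ and $n=o(p)$. Let $\Pi$ project onto the top $n$ right singular vectors of $T$. For a fixed unit vector $u$, the quantity $u^\top\Sigma_ku$ has mean $\tau_k$ and is $C$-Lipschitz in $O_k$.

Apply (F1) over all $k$ and over a $1/4$-net, of size at most $9^n$, of the unit sphere in the range of $\Pi$. This gives $\max_k\|\Pi(\Sigma_k-\tau_kI)\Pi\|\to0$ in probability. Hence, for $i\le n$, the $i$-th singular value of $T\Pi\Sigma_k^{1/2}$ is $(1+o(1))\sqrt{\tau_k}\,i^{-b/2}$. By Weyl's inequality, replacing $T\Pi$ by $T$ changes it by at most $\sqrt\kappa\,n^{-b/2}$. This is $o(i^{-b/2})$ for $i\le i_0$. ∎

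*Proof of Proposition 5.* Let $v_k$ be the variance of $\nu_k$. The sample matrix of class $k$ is $X_k=\mu_k\mathbf 1^\top+\Sigma_k^{1/2}Z_k$, where $Z_k$ is a $p\times m$ standard Gaussian matrix. The first term has norm $O(\ell)=o(\sqrt p)$.

Apply Bernstein's inequality over a net of the unit sphere in $\mathbb R^m$ and over all $k$. With probability tending to one,
$$X_k^\top X_k=p\tau_k\,(I+o(1)),\qquad X_k^\top\Sigma_kX_k=p\tau_k^2(1+v_k)\,(I+o(1)),$$
with errors in operator norm. Hence $\operatorname{tr}(\Pi_k\Sigma_k)=m\tau_k(1+v_k+o(1))$.

Under $P_k$, the variable $\|\Pi_kx\|^2$ has at least this mean and has variance $O(m)$. So the set
$$S_k=\big\{x:\ \|\Pi_kx\|^2\ge(1+v_0/2)\,m\|x\|^2/p\big\}$$
has $P_k(S_k)=1-o(1)$.

By Lemma 10(a) and the choice of $m$, each $S_j$ is $2K^{-2}$-thin. Lemma 10(b) then gives $\max_kP_k(\bigcup_{j\ne k}S_j)\to0$ in probability. The head returns $k$ on $S_k\setminus\bigcup_{j\ne k}S_j$, which proves the claim. ∎
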